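\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{\mathcal{C}^{\rm f}_{\rm s}(d,\varepsilon,\delta)}
\newcommand{\Pb}{\bar{P}}

\begin{document}

\title{A Short Proof of the Finite Blocklength Converse for Secure Joint Source-Channel Coding over the AWGN Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Yang, Qi, He, Dai and Tang recently proved a finite blocklength converse for sending one Gaussian sample over the additive white Gaussian noise (AWGN) wiretap channel with noise-free feedback, under an expected power constraint and an excess-distortion probability $\varepsilon\in(0,1)$. Their proof modifies the code twice, identifies a distribution through its moment generating function, and applies the Berry-Esseen theorem. In this paper, we condition on successful reconstruction and obtain the converse from Jensen's inequality, the Cauchy-Schwarz inequality and one variance calculation. The resulting bound is explicit at every blocklength $N$, and its second-order term is of order $\sqrt{N}$ instead of $\sqrt{N\ln N}$. Like the original bound, it makes no use of the secrecy constraint. A short derivation of the accompanying achievability bound and a numerical example are included.
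\end{abstract}

\section{Introduction}\label{sec1}

\subsection{Problem formulation}\label{sec1-1}

We study the model of Su \emph{et al.} \cite{Su}. Alice holds a single sample $S\sim\mathcal{N}(0,\sigma_s^2)$. When she sends $X_i$ at time $i$, Bob receives $Y_i$ and an eavesdropper receives $(Z_i,\widetilde{Z}_i)$, where
\begin{equation}\label{model}
Y_i=X_i+\eta_i,\qquad Z_i=X_i+\eta_{e,i},\qquad \widetilde{Z}_i=Y_i+\widetilde{\eta}_{e,i}.
\end{equation}
The noises $\eta_i$, $\eta_{e,i}$, $\widetilde{\eta}_{e,i}$ are zero-mean Gaussian with positive variances $\sigma_\eta^2$, $\sigma_e^2$, $\widetilde{\sigma}_e^2$. The source and all noise samples are mutually independent. Alice learns $Y_i$ before time $i+1$.

\begin{definition}\label{def1}
For an integer $N\geq1$ and $P>0$, an $(N,P)$-feedback code is given by measurable maps $\varphi_1,\ldots,\varphi_N,\psi$, which produce the inputs $X_i=\varphi_i(S,Y^{i-1})$ and Bob's estimate $\widehat{S}_N=\psi(Y^N)$, subject to
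\begin{equation}\label{power}
\sum_{i=1}^N\E[X_i^2]\leq NP.
\end{equation}
\end{definition}

The excess-distortion probability and the leakage rate of a code are
\begin{equation}
\mathcal{P}_{d,N}=\mathbb{P}\big[(S-\widehat{S}_N)^2\geq d\big],\qquad L_N=\frac1N I(S;Z^N,\widetilde{Z}^N).
\end{equation}
For $0<d<\sigma_s^2$, $0<\varepsilon<1$ and $\delta>0$, the $\delta$-secrecy capacity $\Cs$ is the reciprocal of the least $N$ for which some $(N,P)$-feedback code has $\mathcal{P}_{d,N}\leq\varepsilon$ and $L_N\leq\delta$.

\subsection{Literature review}\label{sec1-2}

Linear feedback schemes for a Gaussian sample go back to Elias \cite{Elias} and to Schalkwijk and Bluestein \cite{SB}. Their channel coding counterpart is the Schalkwijk-Kailath (SK) scheme \cite{SK}, whose leakage rate was shown to vanish in \cite{GBP}.

On the converse side, Kostina and Verd\'u \cite{KV} treated finite blocklength joint source-channel coding (JSCC) without feedback. For channel coding with feedback under (\ref{power}), Truong, Fong and Tan \cite{TFT} showed that tolerating an error probability $\varepsilon$ raises the effective power to $P/(1-\varepsilon)$. Their converse, which builds on \cite{FT}, has a second-order term of order $\sqrt{N\ln N}$.

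The upper bound on $\Cs$ in \cite[Theorem 1]{Su} combines these two lines of work. The code is first truncated to meet a peak power constraint, and then lengthened to have constant energy. A converse in terms of the $d$-tilted information is proved for the new code. A recursive calculation of a moment generating function shows that the information density is distributed as a sum of independent variables, and the Berry-Esseen theorem and Taylor expansions finish the argument. We know of no other proof of this bound. A lower bound on $\Cs$, based on a linear scheme, is given in \cite[Theorem 2]{Su}.

\subsection{Contribution of this paper}\label{sec1-3}

We prove a stronger form of \cite[Theorem 1]{Su}, for all $0<\varepsilon<1$, without any of the steps just listed. The observation behind the proof is that, \emph{conditioned on successful reconstruction}, the code has expected power at most $P/(1-\varepsilon)$. The information density is an affine function of the transmitted energy plus a sum of uncorrelated zero-mean terms. Hence its conditional mean is easy to bound, and by Jensen's inequality this mean is all that a converse needs.

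The individual tools are known. Conditioning on the absence of error is the method of Gu and Effros \cite{GE} and Tyagi and Watanabe \cite{TW}; see \cite{HWS} for its use in channel coding. Comparison with an auxiliary output distribution, and the volume bound on a distortion ball, are standard \cite{PPV,KV}. The expansion of the Gaussian information density appears in \cite{FT,Su}. Second-moment converses go back to Wolfowitz \cite{Wolf}, and to Kemperman \cite{Kem} for channels with feedback. Our contribution is to combine these tools so that (\ref{power}) is used directly.

So that both theorems of \cite{Su} are covered, we also derive the lower bound. That part follows the approach of \cite{Su} and only shortens the leakage calculation.

\subsection{Notation}\label{sec1-4}

Information is measured in nats, $\mathbf{1}_A$ is the indicator of an event $A$, and $Q$ is the standard Gaussian tail function. As in \cite{Su},
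\begin{equation}
C(x)\triangleq\frac12\ln\Big(1+\frac{x}{\sigma_\eta^2}\Big),\quad
V(x)\triangleq\frac{x(x+2\sigma_\eta^2)}{2(x+\sigma_\eta^2)^2},\quad
R(d)\triangleq\frac12\ln\frac{\sigma_s^2}{d},\quad V_d\triangleq\frac12.
\end{equation}
We also write $\Pb\triangleq P/(1-\varepsilon)$ and $\kappa\triangleq\sigma_\eta^2/(P+\sigma_\eta^2)=e^{-2C(P)}$.

\section{Preliminaries}\label{sec2}

This section recalls the linear scheme of \cite{Elias,SB}, which is needed only for the lower bound. Up to the signs of the inputs, it is the modified SK scheme of \cite{Su}.

Let $\widehat{S}_0=0$, $D_i\triangleq S-\widehat{S}_i$ and $\alpha_i\triangleq\sigma_s^2\kappa^i$. At time $i\geq1$, Alice's input and Bob's update are
\begin{equation}\label{scheme}
X_i=\sqrt{\frac{P}{\alpha_{i-1}}}\,D_{i-1},\qquad
\widehat{S}_i=\widehat{S}_{i-1}+\frac{\sqrt{P\alpha_{i-1}}}{P+\sigma_\eta^2}\,Y_i.
\end{equation}
The error therefore obeys
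\begin{equation}\label{rec}
D_0=S,\qquad D_i=\kappa D_{i-1}-\frac{\sqrt{P\alpha_{i-1}}}{P+\sigma_\eta^2}\,\eta_i.
\end{equation}
If $D_{i-1}\sim\mathcal{N}(0,\alpha_{i-1})$, then $D_i$ is zero-mean Gaussian with variance $\kappa^2\alpha_{i-1}+\kappa(1-\kappa)\alpha_{i-1}=\alpha_i$. By induction, $D_i\sim\mathcal{N}(0,\alpha_i)$ and $\E[X_i^2]=P$ for all $i\geq1$, so (\ref{scheme}) is an $(N,P)$-feedback code for every $N$.

\section{Bounds on $\Cs$}\label{sec3}

The results are stated in terms of three functions of $x\geq1$:
\begin{align}
F_0(x)&\triangleq x\,C(\Pb)+\sqrt{\frac{\varepsilon}{1-\varepsilon}\,x\,V(\Pb)}+\ln\frac{1}{1-\varepsilon},\label{F0}\\
F_1(x)&\triangleq x\,C(\Pb)+\sqrt{V_d+x\,V(\Pb)}\,\sqrt{\ln x}+K\sqrt{x},\label{F1}\\
F_2(x)&\triangleq\frac{P+\sigma_\eta^2}{2x}\Big(\frac{1}{\sigma_e^2}+\frac{1}{\widetilde{\sigma}_e^2}\Big)(1-\kappa^x).\label{F2}
\end{align}
The functions $F_1$ and $F_2$ are those of \cite{Su}, where the last term of $F_1$ is an unspecified $O(\sqrt{x})$. We make that term explicit by taking
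\begin{equation}\label{K}
K\triangleq
\begin{cases}
0,&0<\varepsilon\leq\frac14,\\[2pt]
\sqrt{\frac{\varepsilon}{1-\varepsilon}V(\Pb)}+\ln\frac{1}{1-\varepsilon},&\frac14<\varepsilon<1.
\end{cases}
\end{equation}

\subsection{Main Results}\label{sec3-1}

\begin{theorem}[Upper bound on $\Cs$]\label{th1}
Let $0<d<\sigma_s^2$, $0<\varepsilon<1$ and $\delta>0$. Every $(N,P)$-feedback code with $\mathcal{P}_{d,N}\leq\varepsilon$ satisfies
\begin{equation}\label{main}
R(d)\leq F_0(N).
\end{equation}
Moreover,
\begin{equation}\label{upper}
\Cs\leq\frac{1}{N_0}\leq\frac{1}{N_1-1},
\end{equation}
where $N_0$ is the least integer $n\geq1$ with $F_0(n)\geq R(d)$, and $N_1$ is the least integer $n\geq2$ with $F_1(n)\geq R(d)$.
\end{theorem}

\begin{IEEEproof}
We bound the mean of the information density, given successful reconstruction, from below by the distortion requirement and from above by the power constraint. See Section \ref{sec4-1}.
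\end{IEEEproof}

\begin{theorem}[Lower bound on $\Cs$, due to \cite{Su}]\label{th2}
Let $0<d<\sigma_s^2$, $0<\varepsilon<1$ and $\delta>0$. Then
\begin{equation}\label{lower}
\Cs\geq\frac{1}{\max\{N_2,N_3\}},\qquad
N_2\triangleq\left\lceil\frac{R(d)+\ln Q^{-1}(\varepsilon/2)}{C(P)}\right\rceil,
\end{equation}
where $N_3$ is the least integer $n\geq1$ with $F_2(n)\leq\delta$.
\end{theorem}

\begin{IEEEproof}
The code (\ref{scheme}) meets the distortion requirement when $N\geq N_2$ and the secrecy requirement when $N\geq N_3$. See Section \ref{sec4-2}.
\end{IEEEproof}

\begin{remark}
Since $F_1$ is increasing, an integer $n\geq2$ with $F_1(n-1)<R(d)\leq F_1(n)$ must equal $N_1$. This is how $N_1$ is specified in \cite{Su}, so (\ref{upper}) contains \cite[Theorem 1]{Su}.
\end{remark}

\begin{remark}
The proof of (\ref{main}) also applies to a message that is uniform on $J$ values and is decoded with average error probability at most $\varepsilon$. The inner integral in (\ref{volume}) becomes the prior probability $1/J$ of the decoded message, and the conclusion is $\ln J\leq F_0(N)$. This removes the $\sqrt{N\ln N}$ term from the converse part of \cite[Theorem 1]{TFT}.
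\end{remark}

\subsection{Numerical Example}\label{sec3-2}

Table \ref{tab1} lists the bounds on the minimum blocklength $1/\Cs$ for the parameters used in \cite{Su}, namely $\sigma_s^2=P=1$, $\sigma_\eta^2=\sigma_e^2=30$, $\widetilde{\sigma}_e^2=40$, $\varepsilon=10^{-5}$ and $\delta=0.01$. Here $K=0$ and $N_3=85$. The bound $N_0$ is much larger than $N_1-1$ because the last two terms of $F_0$ vanish as $\varepsilon\to0$, whereas the middle term of $F_1$ does not.

\begin{table}[htb]
\centering
\caption{Bounds on the minimum blocklength}\label{tab1}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
$d$ & Converse $N_1-1$ & Converse $N_0$ & Achievable $\max\{N_2,N_3\}$\\
\hline
$10^{-1}$ & 5 & 70 & 161\\
$10^{-2}$ & 22 & 141 & 232\\
$10^{-3}$ & 45 & 211 & 302\\
\hline
\end{tabular}
\end{table}

\section{Proofs}\label{sec4}

\subsection{Proof of Theorem \ref{th1}}\label{sec4-1}

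Fix an $(N,P)$-feedback code with $\mathcal{P}_{d,N}\leq\varepsilon$. The event $A\triangleq\{(S-\widehat{S}_N)^2\leq d\}$ has probability $p\geq1-\varepsilon$. Let $w$ and $q$ be the densities of $\mathcal{N}(0,\sigma_\eta^2)$ and $\mathcal{N}(0,\Pb+\sigma_\eta^2)$. Substituting $Y_i=X_i+\eta_i$ in the information density gives
\begin{equation}\label{density}
\imath\triangleq\sum_{i=1}^N\ln\frac{w(Y_i-X_i)}{q(Y_i)}
=N\,C(\Pb)+\frac{\sum_{i=1}^NX_i^2-N\Pb}{2(\Pb+\sigma_\eta^2)}+M,
\end{equation}
where
\begin{equation}\label{M}
M\triangleq\sum_{i=1}^NM_i,\qquad
M_i\triangleq\frac{2X_i\eta_i+\Pb\,(1-\eta_i^2/\sigma_\eta^2)}{2(\Pb+\sigma_\eta^2)}.
\end{equation}
All these terms are integrable by (\ref{power}). We show that
\begin{equation}\label{chain}
\begin{split}
R(d)&\overset{(a)}{\leq}\E[\imath\mid A]+\ln\frac{1}{1-\varepsilon}\\
&\overset{(b)}{\leq}N\,C(\Pb)+\E[M\mid A]+\ln\frac{1}{1-\varepsilon}\\
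&\overset{(c)}{\leq}F_0(N)\\
&\overset{(d)}{\leq}F_1(N+1).
\end{split}
\end{equation}
Steps $(a)$--$(c)$ prove (\ref{main}). Step $(d)$ only converts the bound to the form used in \cite{Su}.

\subsubsection{\textbf{Proof of step (a)}}
The joint density of $(S,Y^N)$ is $f_S(s)\prod_{i=1}^Nw(y_i-\varphi_i(s,y^{i-1}))$, where the source density $f_S$ is at most $(2\pi\sigma_s^2)^{-1/2}$. Multiplication by $e^{-\imath}$ turns this joint density into $f_S(s)\prod_{i=1}^Nq(y_i)$. Hence
\begin{equation}\label{volume}
\E\big[e^{-\imath}\mathbf{1}_A\big]
=\int_{\mathbb{R}^N}\Big(\int_{|s-\psi(y^N)|\leq\sqrt d}f_S(s)\,ds\Big)\prod_{i=1}^Nq(y_i)\,dy^N
\leq\frac{2\sqrt d}{\sqrt{2\pi\sigma_s^2}}\leq e^{-R(d)}.
\end{equation}
By Jensen's inequality,
\[
\E\big[e^{-\imath}\mathbf{1}_A\big]=p\,\E[e^{-\imath}\mid A]\geq(1-\varepsilon)\,e^{-\E[\imath\mid A]}.
\]
Comparing the two bounds and taking logarithms gives $(a)$.

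\subsubsection{\textbf{Proof of step (b)}}
Energy is nonnegative, so (\ref{power}) implies
\begin{equation}
\E\Big[\sum_{i=1}^NX_i^2\,\Big|\,A\Big]\leq\frac{NP}{p}\leq N\Pb.
\end{equation}
Thus the middle term on the right of (\ref{density}) has nonpositive mean given $A$, which gives $(b)$.

\subsubsection{\textbf{Proof of step (c)}}
We compute the variance of $M$ without conditioning on $A$. The variables $X_i,M_1,\ldots,M_{i-1}$ are functions of $(S,\eta^{i-1})$, which is independent of $\eta_i$. Using $\E[\eta_i]=\E[\eta_i^3]=0$ and $\E[\eta_i^4]=3\sigma_\eta^4$, we get
\begin{equation}
\E[M_i\mid S,\eta^{i-1}]=0,\qquad
\E[M_i^2]=\frac{2\sigma_\eta^2\,\E[X_i^2]+\Pb^2}{2(\Pb+\sigma_\eta^2)^2}.
\end{equation}
So the $M_i$ have zero mean and are uncorrelated. Since $\sum_i\E[X_i^2]\leq N\Pb$, it follows that $\E[M^2]\leq N\,V(\Pb)$. By $\E[M]=0$ and the Cauchy-Schwarz inequality,
\begin{equation}
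\E[M\mid A]=\frac{\E[M(\mathbf{1}_A-p)]}{p}
\leq\sqrt{\frac{1-p}{p}\,\E[M^2]}
\leq\sqrt{\frac{\varepsilon}{1-\varepsilon}\,N\,V(\Pb)}.
\end{equation}
This gives $(c)$, and (\ref{main}) is proved.

\subsubsection{\textbf{Proof of step (d)}}
Let $N\geq1$ be any integer. If $\varepsilon>\frac14$, then $F_0(N)\leq N\,C(\Pb)+K\sqrt N\leq F_1(N+1)$ by (\ref{K}). If $\varepsilon\leq\frac14$, then $\ln\frac1{1-\varepsilon}\leq\frac{\varepsilon}{1-\varepsilon}\leq\frac13$, and the Cauchy-Schwarz inequality yields
\begin{equation}
F_0(N)-N\,C(\Pb)\leq\sqrt{\tfrac13N\,V(\Pb)}+\tfrac13
\leq\sqrt{N\,V(\Pb)+\tfrac12}\,\sqrt{\tfrac13+\tfrac29}.
\end{equation}
Since $V_d=\frac12$ and $\frac59<\ln2\leq\ln(N+1)$, step $(d)$ holds in this case too.

Finally, (\ref{main}) shows that every code with $\mathcal{P}_{d,N}\leq\varepsilon$ has $N\geq N_0$, whatever its leakage. Step $(d)$ at $N_0$ gives $F_1(N_0+1)\geq R(d)$, so $N_1\leq N_0+1$. These two facts prove (\ref{upper}). \hfill$\blacksquare$

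\subsection{Proof of Theorem \ref{th2}}\label{sec4-2}

We use the code (\ref{scheme}) with blocklength $N\geq1$.

\subsubsection{\textbf{Distortion}}
Since $D_N\sim\mathcal{N}(0,\sigma_s^2\kappa^N)$, we have $\mathcal{P}_{d,N}=2Q\big(e^{N\,C(P)-R(d)}\big)$. This is at most $\varepsilon$ when $N\geq N_2$.

\subsubsection{\textbf{Leakage}}
By (\ref{rec}), $D_{i-1}$ equals $\kappa^{i-1}S$ plus a function of $\eta^{i-1}$. Hence $X_i$ equals $c_iS$ plus a function of $\eta^{i-1}$, where $c_i^2\sigma_s^2=P\kappa^{i-1}$. As in \cite{Su}, we reveal $\eta^N$ to the eavesdropper, which cannot decrease the leakage. After the known terms are subtracted, the observations become
\[
c_iS+\eta_{e,i},\qquad c_iS+\widetilde{\eta}_{e,i},\qquad 1\leq i\leq N.
\]
These observations and $S$ are jointly independent of $\eta^N$, so $\eta^N$ can now be discarded. What remains is one Gaussian variable observed in independent Gaussian noises, with total signal-to-noise ratio
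\begin{equation}\label{snr}
\Gamma=P\Big(\frac1{\sigma_e^2}+\frac1{\widetilde{\sigma}_e^2}\Big)\sum_{i=1}^N\kappa^{i-1}=2N\,F_2(N).
\end{equation}
Therefore
\begin{equation}
L_N\leq\frac{1}{2N}\ln(1+\Gamma)\leq F_2(N).
\end{equation}
By (\ref{snr}), $F_2(N)$ is a constant times the average of $1,\kappa,\ldots,\kappa^{N-1}$, so it decreases to $0$. Thus $N_3$ exists, and $L_N\leq\delta$ for all $N\geq N_3$. Taking $N=\max\{N_2,N_3\}$ proves (\ref{lower}). \hfill$\blacksquare$

\section{Conclusion and Future Work}\label{sec5}

For one Gaussian sample sent over the AWGN wiretap channel with noise-free feedback, the converse of \cite{Su} follows from two bounds on a single conditional mean. The argument uses the expected power constraint as given, and it yields an explicit bound with no $\sqrt{N\ln N}$ term. We do not claim that the remaining $\sqrt N$ term is optimal. The upper bound also remains independent of $\delta$, and the question raised in \cite{Su} of a converse that exploits secrecy is not addressed here.

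\end{document}
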